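# Distribution-free determination of a structural break in a mean-reverting process, with oracle precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the date of a break usually require a parametric model or exchangeable observations. We show that a scalar Markov process needs neither, provided that a higher present value makes higher future values more likely. Every one-dimensional diffusion with periodic coefficients has this property, at every sampling step. We construct a confidence set that depends only on the ranks of the data and has guaranteed coverage over this whole class at every sample size. When the regimes are smooth and mean-reverting, its expected size is asymptotically the smallest that could be achieved *with both regimes known*. This holds for fixed breaks and for breaks as small as $n^{-1/2+r}$, for any $r>0$. Without the monotonicity property, we prove that every valid confidence set is uninformative.

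## 1. Introduction

### 1.1 Background

The Ornstein–Uhlenbeck (OU) process with a periodic mean is a standard model for commodity prices. Dehling, et al. (2010) estimated its drift, and Dehling, et al. (2014) tested the drift for a break. Chen, et al. (2016) estimated the date of the break by least squares and by maximum likelihood. They proved that the error is bounded in probability for a fixed break, and they used an information criterion to decide whether a break exists. Dating results for other parametric diffusions are given in Tonaki, et al. (2021). These results are asymptotic and assume a correctly specified model.

Work on confidence sets for the date falls into two groups. The first is model-based. It includes the conditional methods of Worsley (1986) and Siegmund (1988), the limit theory of Yao (1987) and Bai (1997), and the regression methods of Elliott and Müller (2007) and Casini and Perron (2018). The second is distribution-free and valid in finite samples (Dandapanthula and Ramdas (2026); Hore and Ramdas (2026a, 2026b)). Hore and Ramdas (2026a), the work closest to ours in aim, identify an optimal score in terms of the unknown distributions, and show that learned scores give sets of vanishing relative size. The methods of this second group rely on exchangeability within each segment, which a mean-reverting series does not have.

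We make three contributions.

1. We show that the Markov property cannot by itself replace exchangeability: a set that is valid for all Markov chains cannot locate any break (Proposition 3.2).
2. We show that stochastic monotonicity (Daley (1968)) can replace it. We give a rank-based set that is valid at every sample size for all monotone regimes (Proposition 4.2).
3. Our main result is that this generality has no first-order cost. The same set attains the optimal expected size for known regimes, including the constant (Proposition 4.3).

Several ideas are borrowed. Multiscale confidence regions for shape-restricted functions appear in Dümbgen (2003) and Davies, et al. (2009), and for change points in Frick, et al. (2014). Maximising over a confidence region for a nuisance parameter is the device of Berger and Boos (1994). The link between expected size and the Neyman–Pearson lemma is due to Pratt (1961). The difficulty here is that our confidence region contains rough, non-ergodic kernels, whose pointwise errors can be far larger than the break.

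### 1.2 Motivating examples

#### 1.2.1 Gold

For fifteen years of gold prices, Chen, et al. (2016) find a break on 8 April 2013. For the logarithms of the same prices, the estimate moves to 19 August 2011 and the criterion reports no break. A procedure based on ranks gives the same answer on both scales.

#### 1.2.2 Crude oil

For log-transformed crude oil prices, the same study confirms a break under the classical OU model, but not after a cosine is added to the drift. This calls for a guarantee that does not depend on the form of the drift.

Section 2 formulates the problem. Section 3 gives the benchmark for known regimes and the impossibility result. Section 4 presents two confidence sets, and Section 5 treats the existence of a break. Section 6 applies the results to the generalised OU process, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Description of the single-change point problem

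Fix a known period $d\ge1$. A *regime* is a family $P=(P_i)_{i\in\mathbb Z}$ of Markov kernels on $\mathbb R$ with $P_{i+d}=P_i$. Congruences are taken modulo $d$. We write
$$F_i^P(x,y)=P_i(x,(-\infty,y]),\qquad P_if(x)=\int f(x,y)\,P_i(x,dy).$$

We observe $X_0,\dots,X_n$, where $n\ge3$. *Step* $i$ leads from $X_{i-1}$ to $X_i$. Under $\mathbb P_\tau$, with $\tau\in\{0,\dots,n\}$, step $i$ follows $P_i$ if $i\le\tau$ and $Q_i$ if $i>\tau$. The two regimes and the law of $X_0$ are unknown. We fix a level $\alpha\in(1/n,1)$.

**Assumption 1.** Both regimes are *monotone*: $F_i^P(x,y)$ and $F_i^Q(x,y)$ are non-increasing in $x$.

Every scalar strong Markov process with continuous paths has monotone kernels. Indeed, two copies that run independently until they meet, and together afterwards, keep their initial order. Assumption 1 therefore covers diffusions
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$$
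sampled at step $\Delta$, whose coefficients have period $d\Delta$ and change at a sampling time. It also covers autoregressions $X_i=f_i(X_{i-1})+\xi_i$, where $f_i$ is non-decreasing, the errors are independent, and $f_i$ and the law of $\xi_i$ are periodic within each regime. Unit roots, explosive roots and heavy tails are allowed.

Coverage requires nothing more. Our results on size use the next assumption, in which $P$ is fixed and $Q$ may depend on $n$. Put $\langle x,y\rangle=1+|x|+|y|$.

**Assumption 2.** Possibly after an unknown increasing homeomorphism of the state space, the kernels have $C^1$ densities $p_i$ and $q_i=p_i\exp(\delta h_i)$. The following hold with constants that do not depend on $n$.

- (a) $\exp(-C\langle x,y\rangle^2)\le p_i,q_i\le C$, and $|\nabla\log p_i|+|h_i|+|\nabla h_i|\le C\langle x,y\rangle^C$.
- (b) For $V(x)=\exp(\gamma x^2)$, with some $\gamma>0$ and $\rho<1$, we have $P_iV\le\rho V+C$, $Q_iV\le\rho V+C$ and $\mathbb EV(X_0)\le C$.
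- (c) One of two cases holds.
  - **Case F (fixed break):** $\delta=1$, $Q$ does not depend on $n$, and $Q\ne P$.
  - **Case S (shrinking break):** $\delta\to0$, $\delta\ge n^{-1/2+r}$ for some $r>0$, and $h_i\to\bar h_i$ pointwise, where the $\bar h_i$ are not all zero.

The two cases correspond to those of Chen, et al. (2016, Proposition 4.2 and Remark 1). Under Assumption 2 each regime has a periodic stationary solution. We denote its law at the start of step $i$ by $\pi_i^P$ or $\pi_i^Q$.

## 3. Earlier likelihood-based results and a new obstruction

### 3.1 The benchmark when the regimes are known

Let Assumption 2 hold, and let $L_s$ be the likelihood of the date $s$. Put
$$R^M_{n,t}=\delta^2\sum_{|s-t|\le M/\delta^2}\frac{L_s}{L_t}.$$
For every event $B$,
$$\delta^2\sum_{|\tau-t|\le M/\delta^2}\mathbb P_\tau(B)=\mathbb E_t\big[R^M_{n,t}\mathbf 1_B\big].\tag{3.1}$$

As $n\to\infty$ and then $M\to\infty$, $R^M_{n,t}$ converges under $\mathbb P_t$ to a variable $R_t$ whose law depends only on $t$ modulo $d$ (Lemma A.2).

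In Case F, $R_t=\sum_{s\in\mathbb Z}L_s/L_t$, computed for the two-sided chain that is stationary under $P$ up to time $t$ and follows $Q$ afterwards. In Case S,
$$R_t=\int_{\mathbb R}\exp\Big(\sqrt{\mathcal I}\,W(y)-\tfrac12\mathcal I|y|\Big)dy,\qquad \mathcal I=\frac1d\sum_{i=1}^d\pi_i^PP_i\bar h_i^2,$$
where $W$ is a two-sided Brownian motion.

**Assumption 3.** The laws of the $R_t$ have no atoms.

This is automatic in Case S, and Section 6 verifies it for the OU process in Case F. Define
$$c_t=\inf\{c:\Pr(R_t\le c)>1-\alpha\},\qquad \ell_\alpha=\frac1d\sum_{t=1}^d\mathbb E[R_t;\,R_t\le c_t].$$
Fix $0<s_1<s_2<1$. For a random set of dates $\mathcal C$, with cardinality $|\mathcal C|$, let $\mathcal S_n(\mathcal C)$ be the average of $\delta^2\,\mathbb E_\tau|\mathcal C|$ over $\tau\in[s_1n,s_2n]$.

**Proposition 3.1.** *Let Assumptions 2–3 hold. Let $\mathcal C'$ be any set, possibly randomised and constructed with knowledge of $P$ and $Q$, such that $\mathbb P_t(t\in\mathcal C')\ge1-\alpha$ for all $t$. Then $\liminf_n\mathcal S_n(\mathcal C')\ge\ell_\alpha$.*

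The proof, in Appendix A, is Pratt's argument.

In Case S the constant is explicit. The integral $\int_0^\infty e^{W(y)-y/2}dy$ has the law of $2/E$, where $E$ is standard exponential (Dufresne (1990); see also Pollak and Siegmund (1985)). With $E_1,E_2$ independent copies of $E$, and $K_0,K_1$ the modified Bessel functions,
$$\Pr(\mathcal IR_t\le4/z)=\Pr\Big(\frac{E_1E_2}{E_1+E_2}\ge \frac z2\Big)=ze^{-z}K_1(z).$$
The derivative of the right side is $-ze^{-z}(K_0+K_1)(z)=z\,(e^{-z}K_0(z))'$. Hence
$$\ell_\alpha=\frac{4e^{-z}K_0(z)}{\mathcal I},\qquad\text{where } ze^{-z}K_1(z)=1-\alpha.\tag{3.2}$$

### 3.2 A new result for unrestricted Markov regimes

**Proposition 3.2.** *Suppose that $\mathbb P_\tau(\tau\in\mathcal C')\ge1-\alpha$ for all dates, all initial densities and all regimes with transition densities, monotone or not. Then, in each of these models,*
$$\mathbb P_\tau(t\in\mathcal C')\ge1-\alpha\quad\text{for every }t.$$
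*In particular, $\mathbb E_\tau|\mathcal C'|\ge(1-\alpha)(n+1)$, however large the break.*

The proof is in Appendix B. It hides the time index in the fine digits of the state, in the spirit of Shah and Peters (2020).

## 4. Two methods in the localisation of the change point

Throughout, $n_0=\lfloor\sqrt n\rfloor$ and $\Lambda=\exp(\sqrt{\log n})$. We call $X_0,\dots,X_{n_0}$ the *pilot values*.

### 4.1 Monotone fitting method

A *progression* is the set of all steps in an interval that belong to one residue class. For a regime $P'$ and a progression $J$, put
$$S_J(x,y;P')=\sum_{i\in J}\mathbf 1\{X_{i-1}\le x\}\Big(\mathbf 1\{X_i\le y\}-F_i^{P'}(X_{i-1},y)\Big).$$
We say that $P'$ *fits* the stretch $(j,l]$ if
$$|S_J(x,y;P')|\le(3|J|\log n)^{1/2}\tag{4.1}$$
for all progressions $J\subset(\max(j,n_0),l]$ and all pilot values $x,y$.

A *candidate for $t$* is a pair $(P',Q')$ of monotone regimes such that $P'$ fits $(0,t]$ and $Q'$ fits $(t,n]$. Let $\mathcal C^0$ be the set of dates that have a candidate. Whether $t\in\mathcal C^0$ is a linear feasibility problem in the numbers $F_i^{P'}(X_{i-1},y)$ and $F_i^{Q'}(X_{i-1},y)$.

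**Proposition 4.1.**

*(a) Under Assumption 1, $(P,Q)$ is a candidate for $\tau$ with probability at least $1-8n^{-3}$.*

*(b) Under Assumptions 1–2, uniformly in $\tau\in[s_1n,s_2n]$, with probability $1-O(n^{-2})$ every $t\in\mathcal C^0$ satisfies $|t-\tau|<\Lambda/\delta^2$.*

*Proof of (a).* For the true kernels and given pilot values, $S_J$ is a martingale. Each increment lies, conditionally on the past, in an interval of length one. By the Azuma–Hoeffding inequality, (4.1) fails with probability at most $2n^{-6}$. There are at most $n^2$ progressions and $4n$ pairs of pilot values. ∎

Part (b) is proved in Appendix A.

### 4.2 Calibrated likelihood method

Fix $t$ and a candidate $(P',Q')$. We test this candidate in four steps.

**Step 1: cells.** Let $\nu=\lceil\log n\rceil$. Take the empirical quantiles of the pilot values whose orders $j/\nu$ lie in $[1/\log\nu,\,1-1/\log\nu]$. The intervals $(x',x'']$ between consecutive quantiles are the *cells*.

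**Step 2: score.** Among all steps $j\in(n_0,t/2]$, let $\hat F_i(x)$ be the proportion that have $j\equiv i$ and $X_{j-1}\le x$. It is zero if there are no such steps. For cells $A,B$ and $(x,y)\in A\times B$, put
$$g_i(x,y)=\log\frac{\int_AQ'_i(z,B)\,d\hat F_i(z)}{\int_AP'_i(z,B)\,d\hat F_i(z)}.\tag{4.2}$$
Put $g_i=0$ elsewhere, and wherever one of the integrals vanishes. With $\|g\|=\max_i\sup|g_i|$, define
$$m=\min\big\{\lceil\Lambda^2/\|g\|^2\rceil,\ \lfloor t/4\rfloor,\ n-t\big\}.$$

**Step 3: statistic.** Let
$$\lambda_i=\frac{e^{g_i(X_{i-1},X_i)}}{P'_ie^{g_i}(X_{i-1})}\quad(i\le t),\qquad \lambda_i=\frac{e^{-g_i(X_{i-1},X_i)}}{Q'_ie^{-g_i}(X_{i-1})}\quad(i>t).\tag{4.3}$$
Let $\Pi_s$ be the product of the $\lambda_i$ over $\min(s,t)<i\le\max(s,t)$, and put
$$T=\sum_{|s-t|\le m}\Pi_s.$$
If $m>\Lambda^7$, we reset $T$ to zero unless
$$\Big|\#\{j\in(t-m,l]:\ j\equiv i,\ X_{j-1}\le x\}-(l-t+m)\hat F_i(x)\Big|\le m^{2/3}\tag{4.4}$$
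for all $l\in(t-m,t+m]$, all $i$ and all $x$.

**Step 4: calibration.** Keep the data up to time $t-2m$, and continue the chain with $P'$ up to step $t$ and with $Q'$ afterwards. Let $\theta$ be the smallest number that $T$ exceeds with probability at most $\alpha-1/n$ under this continuation. The candidate is *accepted* if the observed value satisfies $T\le\theta$.

The proposed confidence set is
$$\mathcal C=\{t:\ \text{some candidate for } t\text{ is accepted}\}\subset\mathcal C^0.$$
It uses only the data, $\alpha$ and $d$.

**Validity of the proposed set**

**Proposition 4.2.** *The set $\mathcal C$ is a function of the ranks of $X_0,\dots,X_n$. Under Assumption 1 alone, $\mathbb P_\tau(\tau\in\mathcal C)\ge1-\alpha$ for every $n$, every $\tau$ and every law of $X_0$.*

*Proof.* Two samples with the same ranks and ties differ by an increasing homeomorphism of $\mathbb R$. This map induces a bijection between their candidates and preserves $T$ and $\theta$. Thus $\mathcal C$ depends only on the ranks, and in particular it is measurable.

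Now take $t=\tau$ and $(P',Q')=(P,Q)$. The quantities $g$, $\hat F$ and $m$ are determined at time $\lfloor t/2\rfloor\le t-2m$. By the Markov property, Step 4 uses the true conditional law of $T$, so $\mathbb P_\tau(T>\theta)\le\alpha-1/n$. Proposition 4.1(a) and $8n^{-3}\le1/n$ complete the proof. ∎

**Efficiency of the proposed set**

**Proposition 4.3 (main result).** *Under Assumptions 1–3, $\delta^2\,\mathbb E_\tau|\mathcal C|$ is bounded uniformly in $n$ and $\tau\in[s_1n,s_2n]$, and*
$$\lim_{n\to\infty}\mathcal S_n(\mathcal C)=\ell_\alpha.$$

By Proposition 3.1, no valid set does better, even one that knows both regimes. The proof is in Appendix A.

**Remark 1.** Two features of the construction allow breaks close to $n^{-1/2}$. First, the candidate enters the observed $T$ through averages along the observed path, and monotonicity controls such averages much more accurately than individual values of the kernel. Second, a candidate need not be ergodic. Condition (4.4) lets us calibrate it over a long window using only the martingale property.

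## 5. Existence of a change point

Declare that a break exists if no single monotone regime fits $(0,n]$, that is, if $0\notin\mathcal C^0$. This rule depends only on the ranks and is computed by linear programming. Proposition 4.1 immediately gives the following.

**Corollary 5.1.** *If there is no break and the regime is monotone, a break is declared with probability at most $8n^{-3}$. Under Assumptions 1–2, a break at $\tau\in[s_1n,s_2n]$ is missed with probability $O(n^{-2})$.*

## 6. Demonstration for the generalised OU process

Consider
$$dX_t=(\mu(t)-aX_t)\,dt+\sigma\,dW_t,$$
where $\mu$ has period $d\Delta$. The periodic examples of Chen, et al. (2016) have $d=4$. Within each regime the sampled process satisfies
$$X_i=\beta X_{i-1}+\mu_i+\omega\xi_i,\qquad\beta=e^{-a\Delta},$$
with periodic intercepts $\mu_i$ and independent standard normal $\xi_i$.

**Corollary 6.1.** *Suppose that only an unknown strictly increasing function of the sampled process is recorded. Then $\mathcal C$ has coverage at least $1-\alpha$ for all parameter values, including $a\le0$.*

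*Suppose further that $a>0$ in both regimes and that $X_0$ is fixed or Gaussian. Let $(\beta,\omega,\mu_1,\dots,\mu_d)$ change by $\delta$ times a fixed non-zero vector, where either $\delta=1$, or $\delta\to0$ with $\delta\ge n^{-1/2+r}$. Then $\mathcal S_n(\mathcal C)\to\ell_\alpha$.*

*Proof.* The transformation does not alter the ranks, and $\beta>0$ gives Assumption 1. Each $h_i$ is a polynomial of degree at most two with convergent coefficients. The drift inequality holds for small $\gamma$ because $\beta<1$. This gives Assumption 2.

For Assumption 3 in Case F, choose $j>t$ with $p_j\ne q_j$, and condition on all coordinates except $y=X_j$. Then
$$R_t=b_0+b_1e^{u(y)}+b_2e^{v(y)},$$
where $b_1,b_2>0$, $u$ and $v$ are polynomials, and $u$ is almost surely non-constant. This function of $y$ is analytic and non-constant, so its level sets are countable. The conditional law of $y$ has a density, so $R_t$ has no atoms. ∎

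For $\alpha=0.05$, equation (3.2) gives $z\approx0.0472$ and an expected size of about $12.1/(\delta^2\mathcal I)$ sampling dates. The usual asymptotic interval around the maximum likelihood estimate (Yao (1987); Bai (1997)) has length about $22.1/(\delta^2\mathcal I)$ and relies on a correct model. If $\mu(t)$ shifts by a constant $\kappa$, then
$$\delta^2\mathcal I=\frac{2\kappa^2\tanh(a\Delta/2)}{a\sigma^2}.$$

## 7. Conclusion

For Markov data, the date of a break cannot be located with a distribution-free guarantee unless the regimes are restricted. Stochastic monotonicity, which all scalar diffusions possess, is a sufficient restriction. It gives finite-sample coverage, invariance to the scale of measurement, and asymptotically the precision available when both regimes are known.

The results have limits. The period must be known. Coverage holds at every sampling step, but efficiency is proved with the step held fixed. The tuning sequences were chosen to simplify the proofs, and we make no claim about the size of $\mathcal C$ in small samples. Finally, although $\mathcal C^0$ is computed by linear programming, we have no efficient algorithm for $\mathcal C$.

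## Appendix A. Proofs of Propositions 3.1, 4.1(b) and 4.3

### A.1 Preliminaries

Assumption 2 is in force, and $\tau/n$ and $t/n$ stay in a compact subset of $(0,1)$. Assumption 1 is used from Lemma A.3 onwards. The positive constants $C$ and $c$ may change from line to line. We write $a\lesssim b$ for $a\le(\log n)^Cb$. Statements hold for large $n$, uniformly in the dates and candidates. Subscripts $i$ are omitted where harmless, and $\langle x\rangle=1+|x|$. Note that $\Lambda=n^{o(1)}$, that $\Lambda$ exceeds every power of $\log n$, and that $\Lambda^2/\delta^2=o(n)$.

We use Harris' theorem in the following form (Hairer and Mattingly (2011)). A kernel that satisfies a drift inequality for $V$, and a minorisation on a large sublevel set of $V$, converges geometrically in the $V$-weighted total variation norm. The constants depend only on those in the two hypotheses. By Assumption 2 and Jensen's inequality, this applies to the $d$-step kernels with each of the weights $V$, $V^{1/2}$ and $V^{1/4}$.

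Assumption 2 also has the following consequences.

- $\mathbb E_\tau V(X_i)\le C$, and $(P+Q)\langle x,\cdot\rangle^k\le C_k\langle x\rangle^k$ for every $k$.
- The stationary densities lie between $\exp(-C\langle x\rangle^2)$ and $C$.
- The maps $x\mapsto P(x,\cdot)$ and $x\mapsto Q(x,\cdot)$ are locally Lipschitz in total variation, with constant $C\langle x\rangle^C$.

Since $|q-p|\le\delta|h|(p+q)$, we also have
$$\|P(x,\cdot)-Q(x,\cdot)\|_{TV}\le C\delta\langle x\rangle^C,\qquad\|\pi^P-\pi^Q\|_{V^{1/2}}\le C\delta.\tag{A.1}$$
The second bound follows by applying geometric convergence to each term of
$$\pi_i^Q-\pi_i^P=\sum_{k\ge1}\pi^Q_{i-k}(Q_{i-k}-P_{i-k})P_{i-k+1}\cdots P_{i-1}.$$

**Lemma A.1.** *Let a chain follow one of the two regimes for $u$ steps, with $\mathbb EV\le C$ at the start. Let $f_i$ be periodic with $|f_i|\le\langle x,y\rangle^k$. Centre $f_i(X_{i-1},X_i)$ at its stationary mean. Then the largest absolute partial sum has $L^4$ norm at most $C_k\sqrt u$.*

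*Proof.* Take the regime to be $P$. Subtracting conditional expectations produces a martingale and leaves terms $\varphi_i(X_{i-1})$ with $\pi_i^P\varphi_i=0$. Put
$$H_i=\varphi_i+P_i\varphi_{i+1}+P_iP_{i+1}\varphi_{i+2}+\cdots.$$
Then $|H_i|\le CV^{1/4}$ and $\varphi_i=H_i-P_iH_{i+1}$. The partial sums are therefore martingales with $L^4$-bounded increments, plus boundary terms whose maximum has norm $O(u^{1/4})$. Burkholder's inequality completes the proof. ∎

Call a periodic family $g^0$ *admissible* if it is determined by $X_0,\dots,X_{\lfloor t/2\rfloor}$ and $D=g^0-\delta h$ has two properties:

- $|D|\le\varepsilon_n\delta\langle x,y\rangle^C$, for a deterministic sequence $\varepsilon_n\to0$;
- at each point $(x,y)$, either $|D|\le1$ or $g^0=0$.

Let $\lambda_i^0$ and $\Pi_s^0$ be formed as in (4.3) from $g^0$ and the true kernels. The family $g^0=\delta h$ is admissible and gives $\Pi_s^0=L_s/L_t$. Let $R_t^M$ denote the sum or integral defining $R_t$, restricted to offsets at most $M$.

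**Lemma A.2.** *Let $g^0$ be admissible.*

*(a) For fixed $M$, $\max_{|s-t|\le M/\delta^2}|\log\Pi_s^0-\log(L_s/L_t)|\to0$ in $\mathbb P_\tau$-probability.*

*(b) Let $u=|\tau-t|$ with $C\le\delta^2u\le\Lambda$. With $\mathbb P_\tau$-probability at least $1-C(\delta^2u)^{-2}$, we have $\Pi_s^0\ge2$ for all $s$ between $t$ and $\tau$ with $|s-t|\ge u/2$.*

*(c) Let the break be at $t$, with the residue of $t$ fixed. Let $\delta^2m\to\infty$, $m\le t/4$, and $\mathbb EV(X_i)\le C$ for $|i-t|\le m$. Then $R^M_{n,t}\Rightarrow R_t^M$ and $\delta^2\sum_{|s-t|\le m}\Pi_s^0\Rightarrow R_t$.*

*Proof.* For $i\le t$ we have $Pe^{g^0}=Qe^D$, so
$$\log\lambda_i^0-\delta h=(D-QD)-(\log Qe^D-QD).$$
By Jensen's inequality and $\log z\le z-1$, the last bracket lies between $0$ and $Q(e^D-1-D)$. At each point either $e^D\le e$ or $e^D=p/q$. The bracket is therefore at most $2(P+Q)D^2$.

It follows that the error $\log\lambda_i^0-\delta h$ is at most $C\varepsilon_n\delta\langle x,y\rangle^C$ in absolute value. Its conditional mean under either kernel is at most $C\varepsilon_n\delta^2\langle x\rangle^C$ in absolute value; under $P$ we use $|(P-Q)D|\le\delta(P+Q)|hD|$. The case $i>t$ is symmetric. By Burkholder's inequality and Lemma A.1,
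$$\max_{|s-t|\le u}\big|\log\Pi_s^0-\log(L_s/L_t)\big|\le C\varepsilon_n\big(\delta^2u+\delta\sqrt u\,Z\big),\qquad\mathbb EZ^4\le C.\tag{A.2}$$
This proves (a).

Next, $Pe^{\delta h}=1$ gives
$$-P(\delta h)=P(e^{\delta h}-1-\delta h)\le\tfrac12\delta^2(P+Q)h^2,$$
and similarly for $Q(\delta h)$. Averaged over a period in the stationary state, both divergences are at least $c\delta^2$. In Case S both equal $\frac12\delta^2(\mathcal I+o(1))$, by (A.1) and uniform integrability.

By Lemma A.1, on a stretch of $u$ steps that starts or ends at $t$ and lies in one regime, $\log(L_s/L_t)$ is within $C\delta\sqrt u\,Z$ of a linear function of $|s-t|$. The slope is at least $c\delta^2$ between $t$ and $\tau$, and at most $-c\delta^2$ when $\tau=t$. With (A.2) and Markov's inequality, this proves (b).

For (c), apply the same bounds with $u=2^kM/\delta^2$, $k\ge0$. With probability at least $1-CM^{-2}$,
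$$\Pi_s^0\le\exp(-c\delta^2|s-t|)\qquad\text{whenever } M/\delta^2\le|s-t|\le m.$$
These terms contribute at most $Ce^{-cM}$ to $\delta^2\sum\Pi_s^0$. The same argument shows that $R_t$ is finite. In view of (a), it remains to prove that $R^M_{n,t}\Rightarrow R_t^M$.

In Case F, the law of $(X_{t-M},\dots,X_{t+M})$ converges in total variation to that of the two-sided chain. In Case S, use the time scale $\delta^{-2}$. By Lemma A.1, the cumulated conditional means and variances of the log-likelihood increments converge to linear functions with slopes $-\mathcal I/2$ and $\mathcal I$. Fourth moments give the Lindeberg condition. The martingale functional central limit theorem (Hall and Heyde (1980)) then gives the stated limit. ∎

**Lemma A.3.** *There is an event $\Omega$ with $\mathbb P_\tau(\Omega^c)=O(n^{-2})$ on which $(P,Q)$ is a candidate for $\tau$ and the following holds. Let $J$ be a progression within one regime, with stationary law $\pi$. Let $\varphi$ have total variation at most $v$ and satisfy $|\varphi|\le\varepsilon v$, where $0<\varepsilon\le1$. Then*
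$$\Big|\sum_{i\in J}\varphi(X_{i-1})-|J|\,\pi\varphi\Big|\lesssim v\,\varepsilon^{1/4}|J|^{1/2}.\tag{A.3}$$

*Proof.* Split $J$ into $\lceil\log^2n\rceil$ interlaced subsequences and discard the first term of each. By geometric ergodicity, each subsequence is within total variation $Cn\exp(-c\log^2n)$ of an independent sample from $\pi$.

Apply Bernstein's inequality, with a union bound over progressions and over intervals whose ends are $\pi$-quantiles of orders $j/n$. Every interval is sandwiched between two of these whose masses differ by at most $2/n$. So, with probability $1-O(n^{-2})$, all progressions $J$ and intervals $A$ satisfy
$$\Big|\sum_{i\in J}\mathbf 1_A(X_{i-1})-|J|\pi(A)\Big|\lesssim(|J|\pi(A))^{1/2}+1.$$
Let $\Omega$ be the intersection of this event with that of Proposition 4.1(a).

Cut $\mathbb R$ into $N=\lceil\varepsilon^{-2/3}\rceil$ intervals of equal $\pi$-mass. Let $\varphi_N$ be constant on each interval and equal to $\varphi$ at one of its points. Up to a constant, $\varphi$ is a signed mixture of indicators of half-lines, with total weight at most $v$. Hence $\varphi-\varphi_N$ is such a mixture of indicators of intervals of mass at most $1/N$. The left side of (A.3) is therefore
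$$\lesssim v\big(N\varepsilon|J|^{1/2}+(|J|/N)^{1/2}+1\big)\lesssim v\big(\varepsilon^{1/3}|J|^{1/2}+1\big).$$
This proves (A.3) when $|J|\ge\varepsilon^{-1/2}$. Otherwise the trivial bound $2\varepsilon v|J|$ suffices. ∎

Let $\mathcal K=[-(\log n)^{1/3},(\log n)^{1/3}]$. Call $(x',x'']\subset\mathcal K$ a *pilot interval* if both ends are pilot values.

**Lemma A.4.** *On $\Omega$, let a monotone regime $P'$ fit a stretch of at least $cn$ steps inside $(n_0,\tau]$. Then:*

*(a) $|F_i^{P'}(x,y)-F_i^P(x,y)|\le n^{-c}$ for all $x,y\in\mathcal K$.*

*(b) For pilot intervals $A,B$, the function $\varphi=\mathbf 1_A\,(P_i'-P_i)\mathbf 1_B$ satisfies $|\pi_i^P\varphi|+|\pi_i^Q\varphi|\le\delta n^{-c}$.*

*The same holds for $Q'$ and $Q$, with a stretch inside $(\tau,n]$.*

*Proof.* Subtract the inequalities (4.1) for $P'$ and $P$. By monotonicity, the functions being summed have total variation bounded by an absolute constant. So (A.3) gives, for pilot values $x',x'',y$,
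$$\Big|\int_{(x',x'']}(F^{P'}-F^P)(x,y)\,\pi^P(dx)\Big|\lesssim n^{-1/2}.\tag{A.4}$$

Also by (A.3), the empirical distribution function of the pilot values differs from that of $d^{-1}\sum_i\pi_i^P$ by an amount $\lesssim n^{-1/4}$. Within distance one of $\mathcal K$, the stationary densities are at least $n^{-o(1)}$. Every interval of length $n^{-1/6}$ in that region therefore contains a pilot value.

Given $x\in\mathcal K$ and $w=n^{-1/8}$, choose pilot values $x<x'<x''<x+3w$ with $x''-x'\ge w$. Let $y$ be a pilot value. By monotonicity, $F^{P'}(x,y)$ is at least the $\pi^P$-average of $F^{P'}(\cdot,y)$ over $(x',x'']$. By (A.4) and the Lipschitz bound for $P$, this average is at least
$$F^P(x,y)-n^{-3/8+o(1)}-w(\log n)^C.$$
An interval to the left of $x$ gives the reverse inequality. A general $y\in\mathcal K$ lies between two pilot values at distance at most $2n^{-1/6}$, and $p\le C$. This proves (a).

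For (b), (A.4) gives $|\pi^P\varphi|\lesssim n^{-1/2}\le\delta n^{-r}$, where $r=1/2$ in Case F. By (a) and (A.1), $|(\pi^P-\pi^Q)\varphi|\le C\delta n^{-c}$. The proof for $Q'$ is identical. ∎

### A.2 Proofs of Propositions 3.1 and 4.1(b)

*Proof of Proposition 3.1.* For every $x\ge0$ and event $B$, we have $x\mathbf 1_B\ge c_t\mathbf 1_B-(c_t-x)_+$. By (3.1),
$$\delta^2\sum_{|\tau-t|\le M/\delta^2}\mathbb P_\tau(t\in\mathcal C')\ge c_t(1-\alpha)-\mathbb E_t(c_t-R^M_{n,t})_+.$$
Let $n\to\infty$, using Lemma A.2(c), and then $M\to\infty$. Since $\Pr(R_t\le c_t)=1-\alpha$, the right side tends to $\mathbb E[R_t;R_t\le c_t]$. Now sum over $t\in[s_1n+M/\delta^2,\ s_2n-M/\delta^2]$, and use $\delta^{-2}=o(n)$. ∎

*Proof of Proposition 4.1(b).* Work on $\Omega$, and let $u=\lfloor\Lambda/\delta^2\rfloor$. For some $i$ there is a fixed open rectangle on which $h_i$ has constant sign and $|h_i|\ge c$. Inside it we can choose pilot intervals $A,B$ of length at least $c$. Then
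$$|\pi^P(\mathbf 1_A(Q-P)\mathbf 1_B)|\ge c\delta.$$

Suppose that $t\le\tau-u$ has a candidate. Then $Q'$ fits $(\tau,n]$, so Lemma A.4(b) gives
$$|\pi^P(\mathbf 1_A(Q'-Q)\mathbf 1_B)|\le\delta n^{-c}.$$
Both $Q'$ and $P$ fit $(\tau-u,\tau]$. By (4.1) and (A.3),
$$|\pi^P(\mathbf 1_A(Q'-P)\mathbf 1_B)|\lesssim u^{-1/2}\le2\delta\Lambda^{-1/2}.$$
The last two bounds are $o(\delta)$, which contradicts the first. The case $t\ge\tau+u$ is symmetric, using $P'$ and $\pi^Q$. ∎

### A.3 Proof of Proposition 4.3

From now on $|t-\tau|<\Lambda/\delta^2$. Lemma A.4 then applies to both members of every candidate for $t$. Let $g^0$ be the score (4.2) formed with the true kernels.

**Lemma A.5.** *On $\Omega$, the family $g^0$ coincides with an admissible family, and every candidate for $t$ satisfies the following.*

*(a) $\|g-g^0\|\le\delta n^{-c}$, $\ c\delta\le\|g\|\lesssim\delta$, $\ e^{\|g\|}\lesssim1$, and $\Lambda/\delta^2\le m\le C\Lambda^2/\delta^2$.*

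*(b) If $m>\Lambda^7$, the observed path satisfies (4.4).*

*(c) $\max_{|s-t|\le m}|\log\Pi_s-\log\Pi_s^0|\le n^{-c}$.*

*Proof.* Each cell has mass $(1+o(1))/\nu$ under $d^{-1}\sum_i\pi_i^P$. By the tail bound from $V$, the cells lie in $\{|x|\le C(\log\log\nu)^{1/2}\}$. On this set the transition and stationary densities are at least $(\log\nu)^{-C}$. So the lengths of the cells lie between $c/\nu$ and $(\log\nu)^C/\nu$, and their union eventually contains any given compact set. By (A.3), both integrals defining $g^0$ are at least $(\log n)^{-C}$.

On $A\times B$, the number $e^{g^0}$ is a weighted average of $e^{\delta h}$. Thus $g^0/\delta$ lies between the extremes of $h$ on $A\times B$, and $|g^0/\delta-h|\to0$ uniformly on products of cells. Elsewhere $g^0=0$ and $\langle x,y\rangle$ is uniformly large. The conditions for admissibility therefore hold on $\Omega$. They are determined at time $\lfloor t/2\rfloor$, so we obtain an admissible family by using $\delta h$ whenever they fail. We also see that
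$$c\delta\le\|g^0\|\le C\delta(\log\log\nu)^C.$$

(a) By (A.3) and Lemma A.4(b), replacing the true kernels by a candidate changes each integral in (4.2) by at most $\delta n^{-c}$. Hence $\|g-g^0\|\le\delta n^{-c}$. The remaining claims follow.

(b) By (A.3), $\hat F_i(x)$ differs from $\pi_i^P((-\infty,x])/d$ by an amount $\lesssim n^{-1/2}$. Using (A.1) and (A.3), the left side of (4.4) is
$$\lesssim m^{1/2}+m\delta+mn^{-1/2}\lesssim\Lambda m^{1/2}.$$
This is $o(m^{2/3})$ when $m>\Lambda^7$.

(c) We treat $s>t$; the other case is symmetric. First replace $Q'$ by $Q$ in (4.3). Put $\varphi=(Q'-Q)(e^{-g}-1)$. This is a linear combination of at most $\nu^2$ functions of the kind in Lemma A.4(b), with coefficients $\lesssim\delta$. Hence $\varphi$ has total variation $\lesssim\delta$, and
$$|\varphi|\lesssim\delta n^{-c},\qquad|\pi^P\varphi|+|\pi^Q\varphi|\lesssim\delta^2n^{-c}.$$
Since $|Qe^{-g}-1|\lesssim\delta$ and $1/Qe^{-g}\lesssim1$,
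$$\big|\log Q'e^{-g}-\log Qe^{-g}-\varphi\big|\lesssim\delta^2n^{-c}.$$
Split the sum over steps at $\tau$ and apply (A.3). The change in $\log\Pi_s$ is $\lesssim n^{-c}(\delta\sqrt m+\delta^2m)$.

Next move linearly from $g$ to $g^0$, and put $\Gamma=g-g^0$. Up to sign, the derivative of $\log\lambda_i$ along this segment is $\Gamma(X_{i-1},X_i)$ minus the mean of $\Gamma$ under an exponential tilt of $Q(X_{i-1},\cdot)$. If $X_{i-1}$ is not in a cell, the derivative is zero. If it is in a cell, the tilted law is within total variation $\lesssim\delta$ of both true kernels.

The sum of $\Gamma$, centred by the true kernel at each step, is a linear combination of $O(\nu^2)$ sums $S_J$ of the true regimes. By (4.1) it is $\lesssim\|\Gamma\|\sqrt m$. The change in $\log\Pi_s$ is again $\lesssim n^{-c}(\delta\sqrt m+\delta^2m)$. Since $\delta^2m\le C\Lambda^2=n^{o(1)}$, this proves (c). ∎

Let $\Omega_t$ be the event that $V(X_i)\le\Lambda^9$ for all $i\in[t-2\Lambda^7,t]$. By Markov's inequality, $\mathbb P_\tau(\Omega_t^c)\le C\Lambda^{-2}$.

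**Lemma A.6.** *For every $\varepsilon>0$ and all large $n$, on $\Omega\cap\Omega_t$ every candidate for $t$ has $\delta^2\theta\le c_t+\varepsilon$.*

*Proof.* Consider any sequence of samples in $\Omega\cap\Omega_t$ and any sequence of candidates. Pass to a subsequence on which the residue of $t$ is constant and one of the two cases below holds. Freeze the data up to time $t-2m$. All probabilities now refer to the continuation $X'$ of Step 4.

We show that $\delta^2T$ is bounded above by variables that converge in law to $R_t$. This suffices, because $\Pr(R_t\ge c_t+\varepsilon)<\alpha$.

*Case $m\le\Lambda^7$.* Let $X''$ start from the same point at time $t-2m$ and follow the true kernels, with the break at $t$. Let $\eta=n^{-c}$ be the bound in Lemma A.4(a). Partition $\mathcal K$ into intervals of length at most $\eta^{1/2}$ that refine the cells, their number being $\lesssim\eta^{-1/2}$. Label a point by the interval that contains it, and give one extra label to the complement of $\mathcal K$.

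Suppose that $X'$ and $X''$ lie in the same interval. By Lemma A.4(a) and the Lipschitz bound, the laws of their next labels differ in total variation by an amount $\lesssim\eta^{1/2}$. Couple the labels maximally at each of the $3m$ steps. The probability that $X''$ leaves $\mathcal K$ during these steps is at most
$$Cm\Lambda^9\exp\big(-\gamma(\log n)^{2/3}\big)\to0.$$
Since $m=n^{o(1)}$, all labels agree with probability tending to one.

On that event, $\log\lambda_i(X')$ and $\log\lambda_i^0(X'')$ differ by at most $n^{-c}$ for each $i$. Therefore
$$T(X')=(1+o(1))\sum_{|s-t|\le m}\Pi_s^0(X'').$$
As $m\ge\Lambda$, we have $\mathbb EV(X''_i)\le\rho^m\Lambda^9+C\le C$ for $i\ge t-m$. Lemma A.2(c) gives the required convergence.

*Case $m>\Lambda^7$.* Here $\|g\|\le2\Lambda^{-5/2}$, so we are in Case S. Let $v_i^-(x)$ and $v_i^+(x)$ be the variances of $g_i(x,\cdot)$ under $P_i'(x,\cdot)$ and $Q_i'(x,\cdot)$. By monotonicity of the candidate, both functions have total variation $\lesssim\delta^2$. Put
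$$\bar v^\pm=\sum_{i=1}^d\int v_i^\pm\,d\hat F_i.$$
By Lemmas A.4(a) and A.5(a), together with (A.1), (A.3) and the admissibility of $g^0$,
$$\bar v^\pm=\delta^2(\mathcal I+o(1)).$$

A Taylor expansion gives
$$\log\lambda_i=Y_i-\tfrac12v_i^\pm(X'_{i-1})+O(\|g\|^3),$$
with the sign $-$ for $i\le t$ and $+$ for $i>t$. The $Y_i$ are martingale differences under the continuation. They are bounded by $2\|g\|$ and have conditional variances $v_i^\pm(X'_{i-1})$. The remainders add up to $O(m\|g\|^3)=O(\Lambda^{-1/2})$.

As long as (4.4) holds, each partial sum of the $v_i^\pm(X'_{i-1})$ on one side of $t$ differs from $\bar v^\pm$ times its number of terms by an amount
$$\lesssim\delta^2m^{2/3}\le C\Lambda^2m^{-1/3}\le C\Lambda^{-1/3}.$$
Whether (4.4) holds at index $l$ is known at time $l-1$. From its first failure onwards, replace the $Y_i$ by independent symmetric variables of absolute value $(\bar v^\pm)^{1/2}$. The resulting martingale has increments that tend to zero uniformly. Its predictable variation is within $o(1)$ of a linear function on each side of $t$.

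Let $Y(s)$ be the sum of the modified increments between $s$ and $t$. If (4.4) fails, then $T=0$. If it holds, no increment has been replaced. In either case,
$$T\le(1+o(1))\sum_{|s-t|\le m}\exp\Big(Y(s)-\tfrac12\bar v^\pm|s-t|\Big).$$
By the martingale functional central limit theorem, $\delta^2$ times the part of this sum with $|s-t|\le M/\delta^2$ converges in law to $R_t^M$. For the remaining terms, Doob's inequality gives, when $\delta^2u\ge1$,
$$\Pr\Big(\max_{|s-t|\le\min(2u,m)}|Y(s)|>\tfrac18\mathcal I\delta^2u\Big)\le\frac{C}{\delta^2u}.$$
Sum over $u=2^kM/\delta^2$, $k\ge0$. With probability at least $1-C/M$, the remaining terms contribute at most $Ce^{-cM}$ after multiplication by $\delta^2$. Letting $M\to\infty$ completes the proof. ∎

*Proof of Proposition 4.3.* Fix $\varepsilon\in(0,1)$ and a large $M$. We bound $\mathbb P_\tau(t\in\mathcal C)$ in three ranges of $u=|t-\tau|$.

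*Range $u\ge\Lambda/\delta^2$.* By Proposition 4.1(b), the probability is $O(n^{-2})$. This holds for every $t\in\{0,\dots,n\}$.

*Range $M/\delta^2<u<\Lambda/\delta^2$.* Work on $\Omega\cap\Omega_t$ and on the event of Lemma A.2(b). By Lemma A.5, for every candidate the statistic is not reset, and at least $u/2$ of its terms exceed one. Thus $\delta^2T\ge M/2$. By Lemma A.6, every candidate is rejected if $M/2>\max_tc_t+1$. Hence
$$\mathbb P_\tau(t\in\mathcal C)\le C(\delta^2u)^{-2}+C\Lambda^{-2}.$$

These two ranges together contribute at most $C/M+o(1)$ to $\delta^2\,\mathbb E_\tau|\mathcal C|$. The remaining range contributes at most $2M+1$. This proves the uniform bound.

*Range $u\le M/\delta^2$.* By Lemmas A.2(a) and A.5, on $\Omega$ all candidates simultaneously satisfy
$$\delta^2T\ge(1-o_{\mathbb P}(1))\,R^M_{n,t}.$$
By Lemma A.6,
$$\mathbb P_\tau(t\in\mathcal C)\le\mathbb P_\tau\big(R^M_{n,t}\le c_t+2\varepsilon\big)+o(1).$$
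Sum over $\tau$ and apply (3.1):
$$\delta^2\sum_{|\tau-t|\le M/\delta^2}\mathbb P_\tau(t\in\mathcal C)\le\mathbb E_t\big[R^M_{n,t};\ R^M_{n,t}\le c_t+2\varepsilon\big]+o(1).$$
The function $x\mathbf 1\{x\le c_t+2\varepsilon\}$ is bounded and upper semicontinuous on $[0,\infty)$. By Lemma A.2(c), the right side is therefore at most $\mathbb E[R_t^M;R_t^M\le c_t+2\varepsilon]+o(1)$. Averaging over $t$ and adding the other two ranges gives
$$\limsup_n\mathcal S_n(\mathcal C)\le\frac1d\sum_{t=1}^d\mathbb E\big[R_t^M;\ R_t^M\le c_t+2\varepsilon\big]+\frac CM.$$
Let $M\to\infty$ and then $\varepsilon\to0$. By Assumption 3, the bound tends to $\ell_\alpha$. The reverse inequality follows from Propositions 3.1 and 4.2. ∎

## Appendix B. Proof of Proposition 3.2

Fix a model $\mathbb P_\tau$, with initial density $f_0$ and successive transition densities $f_1,\dots,f_n$. Cut $\mathbb R$ into intervals of length $\varepsilon$. Give the intervals independent colours, uniform on $\{0,\dots,n\}$, and let $\chi(x)$ be the colour at $x$.

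For each colouring, define a *time-homogeneous* chain as follows. From a point $x$ of colour $i-1<n$, it moves with density
$$\frac{(n+1)f_i(x,y)\mathbf 1\{\chi(y)=i\}}{Z_i(x)},$$
where $Z_i(x)$ is the normalising constant. Its initial density is $(n+1)f_0\mathbf 1\{\chi=0\}/Z_0$. From points of colour $n$, or where a normalising constant vanishes, use any fixed density.

A homogeneous chain belongs to the model with any date $t$ and $P=Q$. It therefore gives the event $\{t\in\mathcal C'\}$ probability at least $1-\alpha$. So does the mixture of these chains over colourings.

Fix distinct points $x_0,\dots,x_n$. For small $\varepsilon$, the event that $\chi(x_i)=i$ for all $i$ has probability $(n+1)^{-(n+1)}$. Conditionally on this event, each of $Z_0,Z_1(x_0),\dots,Z_n(x_{n-1})$ is a weighted sum of independent bounded variables. Its mean tends to one and its largest weight tends to zero, so it tends to one in probability.

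By Fatou's lemma, the density of the mixture at $(x_0,\dots,x_n)$ has limit inferior at least
$$f_0(x_0)\prod_{i=1}^nf_i(x_{i-1},x_i).$$
Both are probability densities, so Scheffé's argument shows that the mixture converges to $\mathbb P_\tau$ in total variation. Hence $\mathbb P_\tau(t\in\mathcal C')\ge1-\alpha$. ∎

The conclusion is unchanged if coverage is required only when $P\ne Q$. It suffices to mix the kernel used after $t$ with a different one, with a weight tending to zero.
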